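# Acceleration Cannot Be Sketched: Gradient Optimizers with Sublinear State

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods keep auxiliary variables as large as the model, and count-sketch optimizers replace these variables with a much smaller summary. We ask how fast any optimizer with such a summary can minimize a smooth convex function of $d$ variables from noise-free gradients. The optimizer may use any encoding and any update rule, but it does not read the weights.

We prove three results. First, Nesterov's guarantee of $O(1/t^2)$ error at every step requires $\Omega(d)$ bits of state, even with unlimited free randomness. Second, for a known horizon $T$, the best error of a continuous optimizer with $d/\mathrm{poly}(T)$ bits of state and polynomially bounded intermediate losses is $\Theta(T^{-\log_2(1+\sqrt2)})$. Gradient descent attains this rate with no state at all. Third, for randomized or discontinuous optimizers with $o(d)$ state and bounded intermediate losses, the best error equals that of gradient descent with a random stepsize schedule drawn in advance. All three results follow from one reduction: on a randomly embedded problem, an optimizer with little state can only move along its current gradient.

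## 1 Introduction

The memory used to train a large model is shared between its weights and its optimizer. Momentum adds one number per weight, and Adam adds two. This has motivated many methods for compressing the optimizer's state.

Spring, Kyrillidis, Mohan and Shrivastava [19] proposed storing the auxiliary variables in a count-sketch. Their goal was an optimizer whose memory grows sublinearly with the model and which converges as well as the full-sized one. Their experiments compress both moments of Adam. Their theorem, however, switches the first moment off, so it leaves open whether the speedup from momentum survives compression.

The classical form of that speedup is acceleration. On smooth convex functions, one momentum vector improves the error after $t$ steps from $O(1/t)$ to $O(1/t^2)$ [17]. Could a sketch of that vector, or any other summary of size $o(d)$, do the same?

Standard lower bounds do not answer this question. Oracle complexity places no limit on memory, and the known memory–query tradeoffs concern memory between $d$ and $d^2$. Quadratic examples are also insufficient, since Chebyshev stepsizes accelerate them without any state [25]. Recent lower bounds for stepsize schedules [9] assume that every update is a predetermined multiple of the gradient, whereas a sketched optimizer chooses both the direction and the length of its update from the data.

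We show that the answer is no. In the worst case, **a sublinear state does no better than a stepsize schedule**. For continuous optimizers, a class that includes count-sketch Momentum, Adagrad and Adam with fixed hash functions, the optimal exponent is exactly **1.2716…**, compared with **2** for a full momentum vector.

## 2 Optimizers in the Streaming Setting

Let $\mathcal F_d$ be the set of convex functions $f:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient whose minimum value is $0$ and is attained in the unit ball. Let $\mathcal F=\bigcup_d\mathcal F_d$. Every run starts at $x_0=0$. General smoothness $L$ and radius $R$ follow by scaling. Norms are Euclidean unless stated otherwise.

An *optimizer* reads a stream of gradients and losses and emits updates. Starting from a fixed state $s_0$, for $t=0,\dots,T-1$ it computes

$$(u_t,s_{t+1})=A_t\big(\nabla f(x_t),\,f(x_t),\,s_t\big),\qquad x_{t+1}=x_t+u_t .$$

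The measurable maps $A_t$ may depend on $d$ and $T$, and may use unlimited time and scratch space. Only the state carried between steps is counted. The weights are not an input, because otherwise a momentum vector could be hidden in their low-order digits. A single real number can also hide a vector, so we measure the state in one of two ways.

**Digital optimizers:** The state consists of $S$ bits. The loss and each gradient coordinate are rounded down to a multiple of $2^{-b}$ before $A_t$ sees them, where $b\ge1$. The maps are otherwise arbitrary. They may depend on an unlimited random seed, which is independent of $f$ and is not counted as state.

**Continuous optimizers:** The state lies in $\mathbb R^m$, the inputs are exact, and the maps are deterministic and continuous. Call an input $(g,v,s)$ to $A_t$ *admissible* if $\|g\|,|v|\le d$ and $s$ is reachable at time $t$ from inputs obeying these bounds. For some $b\ge1$ we require that:

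- admissible states lie in $[-2^b,2^b]^m$;
- admissible inputs within $2^{-b}$ of each other in the maximum norm produce updates within $1/d$ of each other.

We then set $S=mb$.

Fix the hash functions of a count-sketch optimizer from [19], and update all rows in parallel at each step. Its medians, minima, square roots and regularized divisions make it continuous, with $m$ equal to the number of counters and $b=O(T\log d)$ for polynomially bounded hyperparameters. Lazy updates, random hashing, top-$k$ selection and low-rank truncation fit the digital model.

In both models, the *compression ratio* is

$$\Gamma=\frac{d}{S+b+\log d}.$$

For $P\ge2$, an optimizer is *$P$-stable* if $\mathbb E f(x_t)\le P$ for all $f\in\mathcal F_d$ and $t\le T$. The initial loss is at most $1/2$, so stability only excludes very large spikes.

**The uncompressed baseline:** Nesterov's method has the form $s_{t+1}=\beta_t(s_t-\nabla f(x_t))$ and $u_t=s_{t+1}-\nabla f(x_t)$. It is continuous with $m=d$ and $b=O(\log dT)$. Its query points satisfy $f(x_t)\le 2/(t+2)^2$ [10].

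## 3 Intuition

**Old gradients are forgotten:** Hide a low-dimensional problem in a random subspace of $\mathbb R^d$. The current gradient reveals one direction of this subspace. An $S$-bit summary can only produce vectors whose correlation with the other directions is about $\sqrt{S/d}$. Within the subspace, an update of moderate length is therefore a gradient step plus a small error. An unbiased sketch compensates by making its updates very long, but then a convex wall far from the origin causes a spike in the loss.

**Adaptive step lengths can be neutralized:** The optimizer still chooses its step lengths from the data. However, if many problems are placed in orthogonal blocks, all of them receive the same step length. A minimax argument gives one mixture of problems that is hard for every choice. For a continuous optimizer, a fixed-point argument gives a mixture tailored to the very steps that it provokes.

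**Small errors must stay small:** Long steps can amplify errors exponentially, so a direct argument needs exponentially large $\Gamma$. We obtain polynomial bounds with a two-dimensional quadratic that acts as a clock. Its reading increases under positive and negative steps alike. This lets us modify a function near the points visited at particular times.

## 4 Sketched Optimizers as Gradient Descent

A *$\delta$-run* on $\varphi$ with steps $\eta_0,\dots,\eta_{T-1}\in\mathbb R$ is a sequence satisfying

$$y_0=0,\qquad \|y_{t+1}-y_t+\eta_t\nabla\varphi(y_t)\|\le\delta .$$

A $0$-run is gradient descent. We write $\mathrm{err}(h,\varphi)$ for the final loss of gradient descent with schedule $h\in\mathbb R^T$.

**Theorem 4.1 (Reduction).** *There are absolute constants $c_0,c_1\ge 1$ with the following property. Let $r\ge1$ and $0<\delta\le1$. Consider a $P$-stable digital or continuous optimizer with $\Gamma\ge(PTr/\delta)^{c_1}$, and put $H=(PT)^{c_0}$. There are a random linear map $Y:\mathbb R^d\to\mathbb R^r$ and random functions $F_\varphi\in\mathcal F_d$, one for each $\varphi\in\mathcal F_r$, all independent of the seed, such that:*

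1. *$F_\varphi(x)\ge(1-\frac1{2P})\,\varphi(Yx)$ for all $x$.*
2. *For each $\varphi$, with probability at least $1-1/P$, the optimizer's iterates on $F_\varphi$ give a $\delta$-run $y_t=Yx_t$ on $\varphi$ with $|\eta_t|\le(P(t+1))^{c_0}$ and $\|y_t\|\le H$.*
3. *For a continuous optimizer, the randomness can be fixed so that the conclusion of (2) holds for all $\varphi$. If $\varphi_h(y)$ and $\nabla\varphi_h(y)$ are jointly continuous in $y$ and a parameter $h$, then the steps are continuous in $h$.*

The proofs of all theorems are in the Appendix.

## 5 Theoretical Analysis

Our first result concerns guarantees that hold at every step, as Nesterov's does. It needs no separate stability assumption.

**Theorem 5.1 (Acceleration needs linear state).** *For each $q\in(5/3,2]$ there is a constant $c_q$ such that the following holds. Let $C\ge1$ and $T\ge(2C)^{c_q}$. If a digital or continuous optimizer satisfies $\mathbb E f(x_t)\le Ct^{-q}$ for all $f\in\mathcal F_d$ and $1\le t\le T$, then*

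$$S+b+\log d\ \ge\ \frac{d}{(2C)^{c_q}} .$$

The next two results let the optimizer plan for a known horizon. Let $p=\log_2(1+\sqrt2)\approx1.2716$.

**Theorem 5.2 (The optimal rate of continuous optimizers).** *There are absolute constants $c,c'>0$ such that every $P$-stable continuous optimizer with $\Gamma\ge(PT)^c$ has*

$$f(x_T)\ge c'\,T^{-p}\quad\text{for some }f\in\mathcal F_d .$$

*A $5T^4$-stable continuous optimizer with no state attains $f(x_T)=O(T^{-p})$ on all of $\mathcal F_d$.*

For general optimizers, the right comparison is gradient descent with a schedule drawn before the run. Define

$$E_T^{\rm rand}=\inf_{\mathcal D}\ \sup_{f\in\mathcal F}\ \mathbb E_{h\sim\mathcal D}\,\mathrm{err}(h,f),$$

where $\mathcal D$ ranges over distributions on $\mathbb R^T$.

**Theorem 5.3 (Sublinear state equals no state).** *There is an absolute constant $c$ such that every $P$-stable digital or continuous optimizer with $\Gamma\ge(PT)^{cT^2}$ satisfies*

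$$\sup_{f\in\mathcal F_d}\mathbb E f(x_T)\ \ge\ E_T^{\rm rand}-3/P .$$

*Consequently, fix $T$ and consider families of optimizers with $S+b=o(d)$ that are $P$-stable for some $P$ independent of $d$. The infimum of their limiting worst-case errors as $d\to\infty$ is exactly $E_T^{\rm rand}$.*

**Discussion:** With $q=2$, Theorem 5.1 says that over a long horizon, compression by a ratio $\Gamma$ inflates the constant in Nesterov's guarantee by $\Gamma^{\Omega(1)}$. The baseline of Section 2 shows that the $\Omega(d)$ bound is tight up to a logarithmic factor. The bound holds even when the input precision $b$ is a small constant multiple of $d$.

Theorem 5.2 can be read as a dichotomy. When $\Gamma$ exceeds a fixed power of $T$, a continuous optimizer either has a spike of size $\Gamma^{\Omega(1)}$ in its loss or has worst-case error $\Omega(T^{-p})$. The hard function in this theorem may depend on the hash functions. In Theorems 5.1 and 5.3 it is independent of the seed. The distinction is necessary, because $E_T^{\rm rand}=O(T^{-51/40})$ [6] and $51/40>p$.

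None of this contradicts [19], whose theorem gives an unaccelerated rate and whose experiments rely on gradients with a few heavy coordinates. Our hard functions have dense gradients. The results show that some assumption beyond smoothness and convexity is needed before momentum can be sketched.

## 6 Related Work

**Compressed optimizers:** Besides count-sketches, optimizer state has been compressed by factorization [18], shared accumulators [2], Frequent Directions [7] and low-rank projection [26]. These works design particular methods. Lower bounds are known for restricted families, such as stationary linear iterations [3] and fixed low-rank preconditioners in linear regression [28]. We know of no earlier published bound on the state needed for acceleration that allows arbitrary encodings and updates.

**Memory–query tradeoffs:** Woodworth and Srebro [24] asked how memory limits convex optimization. Lower bounds followed in [14] and later work, including [15]. They count total memory and concern nonsmooth problems at high accuracy. We count only the memory beyond the weights, and we work below $d$ bits.

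**Stepsize schedules:** Altschuler and Parrilo [1] achieved the rate $T^{-p}$ with their silver schedule. After lower bounds by Ma and Chen [13], Ye and Liu [12] and others, Jeong and Hong [9] proved it optimal among deterministic predetermined schedules. We use their theorem as a black box, so the exponent in Theorem 5.2 comes from this line of work. Our contribution is that the same exponent governs optimizers with nearly linear memory and arbitrary update directions. Random schedules and discontinuous stepsize rules can beat it [6, 27].

**Borrowed techniques:** Random embeddings and chains that tolerate small perturbations are standard in oracle lower bounds [16, 23, 5]. The convexity obtained from orthogonal mixtures underlies performance estimation [20]. The proof of Theorem 5.1 adapts the overshoot example of Kornowski and Shamir [11] and the count of long steps by Tsai et al. [21]. The latter obtain the smaller threshold $4/3$ for positive deterministic schedules. We need one function that works for all real step sequences and tolerates perturbations.

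## 7 Conclusion and Future Work

On smooth convex problems, the accelerated guarantee of momentum requires a linear amount of state. With sublinear state, the best fixed-horizon error of a stable optimizer is already achieved by a stepsize schedule.

Several questions remain. We identify the value for randomized optimizers as $E_T^{\rm rand}$ but do not determine its order, and Theorem 5.3 needs a compression ratio exponential in $T^2$. We do not know whether stability can be dropped from Theorems 5.2 and 5.3. Weight decay reads the weights and is outside our model. Finally, our polynomial exponents are not optimized, so the results do not quantify the cost of small compression ratios.

## References

[1] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.

[2] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. arXiv:1901.11150.

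[3] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.

[4] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[6] M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[7] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. arXiv:2302.03764.

[8] B. Grimmer, K. Shu, A. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

[9] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[10] D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

[11] G. Kornowski, O. Shamir. Open problem: Anytime convergence rate of gradient descent. *COLT*, 2024.

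[12] Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[13] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[14] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[15] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.

[18] N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[19] R. Spring, A. Kyrillidis, V. Mohan, A. Shrivastava. Compressing gradient optimizers via count-sketches. arXiv:1902.00179.

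[20] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[21] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv preprint, 2017.

[24] B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

[25] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 1953.

[26] J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

[27] Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths. arXiv:2612.48042.

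[28] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

## A Appendix

### A.1 Cited results and notation

**Schedule lower bound** [9, Theorem 1.1]: There is an absolute $c_*>0$ such that for every $h\in\mathbb R^T$, some $f\in\mathcal F$ has $\mathrm{err}(h,f)\ge c_*T^{-p}$.

**Silver schedule** [1, 8]: Let $\sigma=1+\sqrt2$. The $i$-th silver step is $1+\sigma^{j-1}$, where $2^j$ is the largest power of two dividing $i$. Start at distance $R$ from a minimizer of a convex 1-smooth function. After $2^j-1$ steps, the error is $O(\sigma^{-j}R^2)$ [1]. The distance to the minimizer is at most $R$ and the gradient norm is at most $2\sigma^{-j}R$, by the $s$-composability of this schedule [8].

**Polynomials** [4]: If $\pi$ has degree at most $n$ and $|\pi|\le1$ on $[0,\frac12]$, then $|\pi'|\le4n^2$ there (Markov). Also $|\pi(z)|\le\exp(3n\sqrt{|z|})$ for all complex $z$ (Bernstein's ellipse bound).

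**Random projections** [22]: For $\ell\ge0$, the first $k$ coordinates of a uniform unit vector in $\mathbb R^n$ have norm $O(\sqrt{(k+\ell)/n})$ with probability at least $1-e^{-\ell}$.

**Mixtures:** For $\varphi_j\in\mathcal F$ and weights $w_j\ge0$ with $\sum_j w_j\le1$, define

$$\Phi(y^1,y^2,\dots)=\sum_j w_j\,\varphi_j(y^j/\sqrt{w_j}),$$

where terms of weight zero are zero. Then $\Phi\in\mathcal F$. In a $\delta$-run on $\Phi$, the rescaled block $y^j/\sqrt{w_j}$ is a $(\delta/\sqrt{w_j})$-run on $\varphi_j$ with the same steps.

We prove the theorems first. The supporting Lemmas A.1–A.6 follow in Section A.6 and do not depend on them.

### A.2 Proof of Theorem 4.1

Let $\theta=1/(4P)$. Let $\Psi$ be the mixture of $\varphi$, with weight $1-\theta$, and the chains $\chi_n$ of Lemma A.3, with weights $\theta/(2n^2)$ for $n=1,\dots,T$. Its dimension is $k=r+T(T+1)/2$. Draw a uniformly random $d\times k$ matrix $V$ with orthonormal columns, and set

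$$F_\varphi(x)=(1-\theta)\,\Psi(V^\top x).$$

Let $Yx$ be the first block of $V^\top x$, divided by $\sqrt{1-\theta}$. Part (1) follows from $(1-\theta)^2\ge1-1/(2P)$.

Put $B_n=11(Pn)^3$. By Lemma A.1, the probability that $\max_{t\le n}\|x_t\|>B_n$ is at most $1/(4Pn^2)$. Hence, with probability at least $1-1/(2P)$, none of these bounds is exceeded. For each seed, the event of Lemma A.2 has probability at least $1-1/d\ge1-1/(2P)$. Assume that both events hold.

Let $w_t=V^\top x_t$ and $\delta_0=(2B_T+1)\Delta$, where $\Delta=O(\sqrt{k/\Gamma})$ comes from Lemma A.2. For large $c_1$, a $\delta_0$-run on $\Psi$ induces a $\delta$-run on $\varphi$ and runs within the tolerance of Lemma A.3 on all the chains. We show by induction that $(w_t)$ is a $\delta_0$-run on $\Psi$.

Suppose this holds through time $t$, and let $n=t+1$. Lemma A.3 gives

$$\|\nabla\Psi(w_t)\|\ge\frac{\sqrt{\theta/2}}{16n^3}.$$

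The optimizer's gradient is $V\gamma_t$, where $\gamma_t=(1-\theta)\nabla\Psi(w_t)$. Its norm is at most $B_T+1$, and the loss is at most $(B_T+1)^2$. Since $d\ge\Gamma$, for large $c_1$ all inputs so far are admissible and $\|\gamma_t\|\ge1/d$. Also $\|u_t\|\le2B_n$. Define

$$\eta_t=-\frac{\langle V^\top u_t,\nabla\Psi(w_t)\rangle}{\|\nabla\Psi(w_t)\|^2}.\tag{1}$$

Lemma A.2 gives $\|V^\top u_t+\eta_t\nabla\Psi(w_t)\|\le\delta_0$, which completes the induction. Moreover $|\eta_t|\le2B_n/\|\nabla\Psi(w_t)\|\le(Pn)^{c_0}$ and $\|Yx_t\|\le2B_T\le H$, for an absolute $c_0$. This proves (2).

A continuous optimizer is deterministic. Each failure probability from Lemma A.1 is then zero, for every $V$ and $\varphi$. The event of Lemma A.2 does not involve $\varphi$, so we fix one $V$ in it. Along a continuous family $\varphi_h$, the iterates and states are continuous in $h$ by induction on $t$. So is (1), whose denominator does not vanish. This proves (3). ∎

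### A.3 Proof of Theorem 5.1

Let $P=2C$, so that the optimizer is $P$-stable. Suppose that $\Gamma>P^{c_q}$. Shorten the horizon to $T=\lceil P^{c}\rceil$, where $c$ is a large constant depending on $q$. The construction below has $r,1/\delta\le T^{O(1)}$, so Theorem 4.1 applies once $c_q$ is large compared with $c$.

**The function.** Let $A=\lceil T^{5/3}\rceil$ and $\mu=1/(5A)$. For an integer $0\le a\le4A$, define a ramp $R_a\in\mathcal F_1$ by

$$R_a'(y)=\max\{-\mu,\ y-(a+1)\mu\},\qquad R_a((a+1)\mu)=0 .$$

Let $\Phi$ be the mixture of

- the function $\omega$ of Lemma A.6, with weight $1/3$;
- the ramp $R_{4A}$, with weight $1/3$;
- the ramps $R_a$ for $A\le a<2A$, each with weight $1/(3A)$.

Choose $\delta$ so that $\sqrt3\,\delta$ is within the tolerance of Lemma A.6 and $T\sqrt{3A}\,\delta\le\mu$. Consider any $\delta$-run on $\Phi$ that obeys the bounds of Theorem 4.1(2). We will bound its score

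$$Z=T^q\Phi(y_T)+\sum_{t=1}^Tt^{q-1}\Phi(y_t)$$

from below. Write $M_t=\sum_{s<t}\eta_s$. The position on a ramp $R_a$ is within $\mu$ of $\mu M_t$, up to and including the first time it exceeds $a\mu$.

**Case 1: $M_t<2A$ for all $t\le T$.** The position on $R_{4A}$ never exceeds $(2A+1)\mu$. Its final loss is therefore at least $\mu^2(2A-1)\ge1/(25A)$, and $Z=\Omega(T^{q-5/3})$.

**Case 2: $M_t\ge2A$ for some $t$.** For $A\le a<2A$, let $\tau(a)$ be the first time with $M_t\ge a$. Take $\ell=O(\log T)$ as in Lemma A.6, and large enough that $\ell\ge1+\log_2T$. By pigeonhole, there is an integer $n\le T$ such that at least $A/\ell$ values of $a$ have $\tau(a)\in(n/2,n]$. The step bounds give $A\le(Pn)^{c_0+1}$. Hence $n\ge T^{1/(c_0+1)}$ when $c$ is large.

Set

$$K=\min\Big\{\frac{A}{12\ell^2},\ \Big(\frac{A}{88\ell n}\Big)^2\Big\},$$

which is at least $1$ for large $T$. Call $a$ *clean* if $M_s\le a-1$ for all $s<\tau(a)$ and $M_{\tau(a)}\ge a+2+K$. A clean ramp has loss at least $\mu^2K^2/2$ at time $\tau(a)$.

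The integers with $\tau(a)=t$ lie in $(\max_{s<t}M_s,\,M_t]$, an interval of length at most $|\eta_{t-1}|$. At most one of them fails the first condition, and at most $K+3$ fail the second. Thus at most $\min\{|\eta_{t-1}|,K\}+4$ are not clean. By Lemma A.6, the number of unclean $a$ with $\tau(a)\le n$ is at most

$$3\ell K+22n\sqrt K\le\frac A{2\ell}.$$

At least $A/(2\ell)$ clean ramps therefore have $\tau(a)\in(n/2,n]$, and

$$Z\ge\frac A{2\ell}\cdot\frac1{3A}\Big(\frac n2\Big)^{q-1}\frac{\mu^2K^2}2=\Omega\big(\ell^{-5}\min\{n^{q-1},\,A^2n^{q-5}\}\big).$$

Since $n\le T$, we have $A^2n^{q-5}\ge T^{q-5/3}$.

**Conclusion.** In both cases $Z=\Omega(T^\xi/\log^5T)$, where

$$\xi=\min\Big\{q-\frac53,\ \frac{q-1}{c_0+1}\Big\}>0 .$$

By Theorem 4.1, the optimizer produces such a run with probability at least $1/2$, and $F_\Phi(x_t)\ge\Phi(y_t)/2$. Its assumed guarantee then implies

$$\Omega(T^\xi/\log^5T)\le4C(2+\ln T).$$

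Since $C\le T^{1/c}$ and $T\ge2^c$, this is false for large $c$. ∎

### A.4 Proof of Theorem 5.2

**Lower bound.** Let $H=(PT)^{c_0}$, $G=(1+H)^T$ and $\mathcal H=[-H,H]^T$. Take the tolerance $\delta_1$ and the functions $\varphi_v$, for $v\in\mathcal H$, from Lemma A.5.

Divide $\mathcal H$ into a grid of mesh at most $\delta_1/(2G)$, and triangulate each cell by the orderings of its coordinates. Color each vertex by the sum of its integer grid coordinates modulo $T+1$. Every simplex then has exactly one vertex of each color.

For $h\in\mathcal H$, let $w_v(h)$ be its barycentric weights. They are continuous in $h$, and at most one vertex of each color has positive weight. Assign one block of variables to each color, and define

$$\Phi_h(y^0,\dots,y^T)=\sum_vw_v(h)\,\varphi_v\Big(y^{\mathrm{color}(v)}\big/\sqrt{w_v(h)}\Big).$$

This mixture has dimension $r=(T+1)(T+2)$, however fine the grid is. Each $\varphi_v$ has bounded gradient, so a term and its gradient tend to zero locally uniformly as its weight tends to zero. Hence $\Phi_h(y)$ and $\nabla\Phi_h(y)$ are jointly continuous.

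Apply Theorem 4.1(3) with $\delta=\delta_1/(2\sqrt{2T+2})$. This needs only $\Gamma\ge(PT)^{O(1)}$. The steps taken on $F_{\Phi_h}$ define a continuous map $h\mapsto\eta(h)$ from $\mathcal H$ to itself. By Brouwer's theorem, it has a fixed point $h$.

The vertices with $w_v(h)\ge1/(2T+2)$ have total weight at least $1/2$. For each of them, the corresponding block is a $(\delta_1/2)$-run on $\varphi_v$ with steps $h$. Since $\|h-v\|_\infty\le\delta_1/(2G)$ and $\|\nabla\varphi_v\|\le G$, it is also a $\delta_1$-run with steps $v$. Lemma A.5 now gives $\Phi_h(y_T)\ge c_*T^{-p}/80$. Therefore $F_{\Phi_h}(x_T)\ge c_*T^{-p}/160$.

**Upper bound.** Run the silver schedule for the largest length $2^j-1\le T$, followed by zero steps. The final error is $O(T^{-p})$.

For stability, split any prefix of the schedule according to the binary expansion of its length. Each piece consists of the first $2^i-1$ silver steps followed by the step $1+\sigma^{i-1}$. By the bounds in Section A.1, a piece with $i\ge1$ multiplies the distance to the minimizer by at most $1+2\sigma^{-i}(1+\sigma^{i-1})\le3$. A piece with $i=0$ is a single step of length $\sqrt2$ and obeys the same bound. There are at most $1+\log_2T$ pieces, so all distances are at most $3T^2$ and all losses are at most $5T^4$. ∎

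### A.5 Proof of Theorem 5.3

Let $H=(PT)^{c_0}$, $G=(1+H)^T$ and $\delta=1/(4PTG^3)$. Let $\mathcal N$ be a $\delta$-net of $[-H,H]^T$ in the maximum norm, with $|\mathcal N|\le(PT)^{O(T^2)}$.

The set of vectors $(\mathrm{err}(h,f))_{h\in\mathcal N}$, as $f$ ranges over $\mathcal F$, is bounded. It is convex because $\mathcal F$ is closed under mixtures. The minimax theorem gives

$$\sup_f\min_{h\in\mathcal N}\mathrm{err}(h,f)=\min_{\mathcal D\text{ on }\mathcal N}\sup_f\mathbb E_{h\sim\mathcal D}\,\mathrm{err}(h,f)\ge E_T^{\rm rand}.$$

Choose $\varphi$ with $\mathrm{err}(h,\varphi)\ge E_T^{\rm rand}-1/P$ for all $h\in\mathcal N$. Restrict it to the span of a minimizer in the unit ball and the gradients used by these runs. This preserves the runs and leaves dimension $r\le T|\mathcal N|+1$.

Consider a $\delta$-run $(y_t)$ on $\varphi$ with steps in $[-H,H]$, and let $(\bar y_t)$ be the exact run for the nearest $h\in\mathcal N$. The exact run has gradient norms at most $G$, so

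$$\|y_{t+1}-\bar y_{t+1}\|\le(1+H)\|y_t-\bar y_t\|+2\delta G .$$

Thus $\|y_T-\bar y_T\|\le2T\delta G^2\le1$, and the final losses differ by at most $4T\delta G^3=1/P$. Every such run therefore has $\varphi(y_T)\ge E_T^{\rm rand}-2/P$. Since $E_T^{\rm rand}\le1/2$, Theorem 4.1 yields

$$\mathbb E F_\varphi(x_T)\ge\Big(1-\frac1P\Big)\Big(1-\frac1{2P}\Big)\Big(E_T^{\rm rand}-\frac2P\Big)\ge E_T^{\rm rand}-\frac3P .$$

Some realization of $F_\varphi$ has at least this expected loss.

For the last statement, note that $\Gamma\to\infty$ and that a $P$-stable optimizer is $P'$-stable for every $P'\ge P$. Letting $P'\to\infty$ gives the lower bound.

Conversely, condition a near-optimal distribution $\mathcal D$ on a bounded set of probability close to one. This increases its expected error by a factor close to one. Gradient descent with the conditioned schedule is a digital optimizer with $S=0$, and its losses are bounded independently of $d$. With $b=\lceil\log_2d\rceil$, the rounding error in each gradient is at most $d^{-1/2}$, and its effect vanishes as $d\to\infty$. ∎

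### A.6 Supporting lemmas

**Lemma A.1 (Stable optimizers stay bounded).** *Let $f\in\mathcal F_d$ be $(1-\theta)$-smooth, with $\theta>0$. For a $P$-stable optimizer, $n\le T$ and $B>1$,*

$$\Pr\Big[\max_{t\le n}\|x_t\|>B\Big]\le\frac{6Pn^3}{\theta(B-1)^2}.$$

*Proof.* For $a\in[1,B]$, the function $f_a(x)=f(x)+\frac\theta2(\|x\|-a)_+^2$ belongs to $\mathcal F_d$. With the same seed, the runs on $f$ and $f_a$ coincide up to and including the first iterate of norm greater than $a$. Let $o_a$ be the amount by which that norm exceeds $a$, or $0$ if there is no such iterate by time $n$. Stability on $f_a$ gives $\frac\theta2\mathbb E\,o_a^2\le nP$.

If the run on $f$ exceeds norm $B$ by time $n$, the first exit time partitions $[1,B]$ into at most $n$ intervals. On an interval of length $l$, the integral of $o_a^2$ is at least $l^3/3$. By convexity, $\int_1^Bo_a^2\,da\ge(B-1)^3/(3n^2)$. Integrating the stability bound over $a$ proves the claim. ∎

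**Lemma A.2 (Updates follow the gradient).** *Fix an optimizer and its seed. Let $V$ be a uniformly random $d\times k$ matrix with orthonormal columns, where $6k\le d-2$ and $T\le d$. With probability at least $1-1/d$, the following holds for all $t<T$ and all inputs $(V\gamma,v,s)$ with $1/d\le\|\gamma\|\le d$ and $|v|\le d$ (admissible ones, in the continuous case). The resulting update $u$ satisfies*

$$\mathrm{dist}(V^\top u,\ \mathbb R\gamma)\le\Delta(\|u\|+1),\qquad\Delta=O(\sqrt{k/\Gamma}).$$

*Proof.* Let $\nu=(2^bd)^{-9}$. Take a $\nu$-net $N$ inside the shell $1/d\le\|\gamma\|\le d$, with $|N|\le(3d/\nu)^k\le\nu^{-2k}$. Write $\bar\gamma$ for the net point nearest to $\gamma$.

We construct a family $\mathcal U$ of maps $\mathbb R^d\to\mathbb R^d$, independent of $V$, with $\log|\mathcal U|=O(S+b+k\log d)$. With probability at least $1-1/(2d)$, every update in the statement will be within $1/d$ of $U(V\bar\gamma)$ for some $U\in\mathcal U$.

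*Continuous case.* For each $t$, take a $2^{-b}$-net, in the maximum norm, inside the set of admissible pairs $(v,s)$. Let $\mathcal U$ consist of the update maps of $A_t(\cdot,\bar v,\bar s)$ at the net points. The size and approximation claims follow from the definition in Section 2.

*Digital case.* Let $\mathcal U$ consist of the update maps of

$$g\mapsto A_t\big(\mathrm{round}(g)+2^{-b}e,\ \bar v,\ s\big).$$

Here $t$, the rounded loss $\bar v$ and the state $s$ range over all their values, and $e\in\{-1,0,1\}^d$ has at most $6k$ nonzero entries. Call a coordinate *bad* if it is within $\nu$ of a multiple of $2^{-b}$. The roundings of $V\gamma$ and $V\bar\gamma$ differ only at bad coordinates of $V\bar\gamma$, and there by at most $2^{-b}$. So it suffices that every $V\bar\gamma$ has fewer than $6k$ bad coordinates.

Any $j\le d-2$ coordinates of a uniform unit vector have joint density at most $d^{j/2}$. The vector $V\bar\gamma$ is uniform on a sphere of radius at least $1/d$, so its corresponding density is at most $d^{3j/2}$. The bad values in $[-d,d]$ have measure at most $8\nu d2^b$. Hence the probability that some $j$ coordinates are all bad is at most

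$$(8d^{7/2}2^b\nu)^j\le\nu^{j/2}.$$

With $j=6k$, a union bound over $N$ gives failure probability at most $\nu^k\le1/(2d)$.

*Concentration.* Fix $U$ and $\bar\gamma$, and condition on $V\bar\gamma$. Then $U(V\bar\gamma)$ is fixed, while $V$ maps $\bar\gamma^\perp$ by a uniformly random isometry into $(V\bar\gamma)^\perp$. With probability at least $1-e^{-\ell}$,

$$\mathrm{dist}\big(V^\top U(V\bar\gamma),\ \mathbb R\bar\gamma\big)=O\big(\sqrt{(k+\ell)/d}\big)\,\|U(V\bar\gamma)\| .$$

Take $\ell=\ln(2d|\mathcal U||N|)=O(k(S+b+\log d))$ and apply a union bound. Replacing $U(V\bar\gamma)$ by $u$ costs $O(1/d)$. Replacing the line $\mathbb R\bar\gamma$ by $\mathbb R\gamma$ costs at most $\nu d\|u\|$. Both terms are absorbed into $\Delta(\|u\|+1)$. ∎

**Lemma A.3 (A gradient that cannot vanish).** *There is $\chi_n\in\mathcal F_n$ such that every $\delta$-run on it with $\delta\le n^{-5/2}/4$ has gradient norm at least $1/(16n^2)$ at all times $t<n$, whatever its steps.*

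*Proof.* Put $\alpha=n^{-3/2}/2$ and treat $z_0=n^{-1/2}$ as a constant. Define

$$a_j=(z_{j-1}-z_j-\alpha)_+,\qquad\chi_n(z_1,\dots,z_n)=\frac18\sum_{j=1}^na_j^2 .$$

This function is convex and 1-smooth, and it vanishes at the unit vector with all entries $n^{-1/2}$. With $a_{n+1}=0$, its $j$-th partial derivative is $(a_{j+1}-a_j)/4$.

At time $t<n$, every coordinate $j>t$ has magnitude at most $t\delta\le\alpha/2$. This follows by induction, since the bound at time $t$ makes the partial derivatives with $j>t+1$ vanish. In particular $z_n\le\alpha/2$, so

$$\sum_ja_j\ge n^{-1/2}-\alpha/2-n\alpha\ge n^{-1/2}/4 .$$

Some $a_j$ is therefore at least $n^{-3/2}/4$. Since $a_{n+1}=0$, the gradient has $\ell_1$ norm at least $n^{-3/2}/16$. Dividing by $\sqrt n$ gives the claim. ∎

In the remaining lemmas $H\ge2$, and a step is *long* if its magnitude is at least $1/(6T)$.

**Lemma A.4 (The clock).** *Let $\lambda=1/(8TH)$, and define*

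$$\kappa(y)=\frac\lambda2\Big(y_1-\frac12\Big)^2+\lambda\Big(y_2-\frac12\Big)^2\in\mathcal F_2,\qquad Q(y)=\frac{(1-2y_1)^2}{1-2y_2}.$$

*An exact run on $\kappa$ with steps in $[-H,H]$ stays in $[-\frac16,\frac16]^2$. Its reading $Q$ is nondecreasing, lies in $[1,3]$, and increases by at least $\lambda^2/(72T^2)$ at each long step. A $\delta$-run with the same steps stays within $2T\delta$ of it.*

*Proof.* A step $\eta$ multiplies $1-2y_1$ by $1-\eta\lambda$ and multiplies $1-2y_2$ by $1-2\eta\lambda$. Any product of at most $T$ such factors lies in $[3/4,4/3]$. This gives the range of the run, the bound $Q\le3$, and the perturbation bound. Finally, $Q$ starts at $1$, and each step multiplies it by

$$\frac{(1-\eta\lambda)^2}{1-2\eta\lambda}=1+\frac{\eta^2\lambda^2}{1-2\eta\lambda}\ge1+\frac{\eta^2\lambda^2}2 .\qquad∎$$

**Lemma A.5 (Hard functions can be made robust).** *There is $\delta_1=(TH)^{-O(1)}$ with the following property. For every $h\in[-H,H]^T$ there is $\varphi_h\in\mathcal F_{T+2}$, with gradient norm at most $G=(1+H)^T$ everywhere, on which every $\delta_1$-run with steps $h$ has final loss at least $c_*T^{-p}/40$.*

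*Proof.* Let $a=h/5$ and $\varepsilon=c_*T^{-p}$. Choose $f\in\mathcal F$ with $\mathrm{err}(a,f)\ge\varepsilon$. Let $\psi$ be the equal mixture of $f$ and the clock $\kappa$. Write $x_t$ and $g_t$ for the points and gradients of its exact run with steps $a$, and let $x_*$ be a minimizer in the unit ball. Then $\psi(x_T)\ge\varepsilon/2$ and $\|g_t\|\le G$.

Restrict $\psi$ to the span of $x_*,g_0,\dots,g_T$, and take its infimal convolution with $G\|\cdot\|$. These operations preserve convexity, 1-smoothness, nonnegativity, and the values and gradients at $x_*,x_0,\dots,x_T$. After adding unused coordinates if necessary, we have $\psi\in\mathcal F_{T+2}$ with $\|\nabla\psi\|\le G$.

Let $I$ be the set of times at which $a_t$ is long. The reading $Q$ is $O(1)$-Lipschitz on $[-\frac16,\frac16]^2$, and $\kappa$ is $\lambda$-strongly convex. Lemma A.4 therefore shows that the vectors $g_t$ for $t\in I$, together with $0$, are pairwise $\Omega(\lambda^3/T^2)$ apart. Choose $\rho=(TH)^{-O(1)}$, independently of $h$, so that these distances exceed $4\rho$ and $\rho\le\sqrt{\varepsilon/8}$.

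We now make the function affine near each point from which a long step is taken. For $t\in I$, let

$$D_t(x)=\psi(x)-\psi(x_t)-\langle g_t,x-x_t\rangle .$$

Smoothness and convexity give

$$\tfrac12\|\nabla\psi(x)-g_t\|^2\le D_t(x)\le\tfrac12\|x-x_t\|^2 .$$

On the closed set $\{D_t\le2\rho^2\}$, the gradient is thus within $2\rho$ of $g_t$. These sets are pairwise disjoint and do not contain $x_*$.

Define $\beta:[0,\infty)\to[0,\infty)$ as follows. Its derivative is $-1$ on $[0,\rho^2]$ and rises linearly to $0$ on $[\rho^2,2\rho^2]$, and $\beta=0$ from $2\rho^2$ onward. Set

$$\tilde\psi=\psi+\sum_{t\in I}\beta(D_t).$$

Near any point, at most one summand is nonzero. The function $\psi+\beta(D_t)$ is an affine function plus a convex nondecreasing function of the convex function $D_t$. Hence $\tilde\psi$ is locally convex, and so convex. Also $\tilde\psi\ge\psi$ and $\tilde\psi(x_*)=0$.

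On $\{D_t\le2\rho^2\}$ we have

$$\nabla\tilde\psi=g_t+(1+\beta'(D_t))(\nabla\psi-g_t).$$

This formula has four consequences:

- $\|\nabla\tilde\psi\|\le G$ everywhere;
- $\|\nabla\tilde\psi-\nabla\psi\|\le2\rho$ everywhere;
- $\nabla\tilde\psi=g_t$ on the ball of radius $\rho$ about $x_t$, for $t\in I$;
- $\nabla\tilde\psi$ is Lipschitz with constant at most $1+(2\rho)^2/\rho^2=5$.

Let $\varphi_h=\tilde\psi/5\in\mathcal F_{T+2}$ and $\delta_1=\rho/(2T)$. A $\delta_1$-run $(y_t)$ on $\varphi_h$ with steps $h$ is a $\delta_1$-run on $\tilde\psi$ with steps $a$. We claim that $\|y_t-x_t\|\le t\rho/T$, and argue by induction. At a long step, the gradient at $y_t$ is exactly $g_t$, so the distance grows by at most $\delta_1$. At any other step, the gradient differs from $g_t$ by at most $3\rho$, so the distance grows by at most $3\rho/(6T)+\delta_1=\rho/T$.

Finally, $\sqrt\psi$ is 1-Lipschitz because $\|\nabla\psi\|^2\le2\psi$. Therefore

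$$\varphi_h(y_T)\ge\tfrac15\psi(y_T)\ge\tfrac15\big(\sqrt{\varepsilon/2}-\rho\big)^2\ge\varepsilon/40 .\qquad∎$$

**Lemma A.6 (Large steps are rare).** *There are $\delta_2=(TH)^{-O(1)}$, $\ell=O(\log TH)$ and $\omega\in\mathcal F$ of dimension $(TH)^{O(1)}$ with the following property. Every $\delta_2$-run on $\omega$ with steps in $[-H,H]$ and iterates of norm at most $2H$ satisfies*

$$\sum_{t<n}\min\{|\eta_t|,K\}\le3\ell K+18n\sqrt K\qquad\text{for all }n\le T,\ K>0 .$$

*Proof.* Let $\pi_{s,t}(x)=\prod_{s\le u<t}(1-\eta_ux)$. We first show that these polynomials are bounded by $(TH)^{O(1)}$ on $[0,\frac12]$. A plain quadratic would not prove this, because perturbations can erase a small residual before it is amplified. We use the clock to create a new residual after every long step.

*Construction.* Let $w=\lambda^2/(288T^2)$, so that a long step raises the exact clock reading by at least $4w$. For $j=0,\dots,\lceil3/w\rceil$, choose a smooth switch $\xi_j:\mathbb R^2\to[0,1]$ supported in $[-\frac13,\frac13]^2$. On $[-\frac14,\frac14]^2$, require it to equal $0$ where $Q\le1+jw$ and $1$ where $Q\ge1+(j+1)w$. A smooth step function of $Q$ times a fixed cutoff does this, with first and second derivatives of size $O(w^{-2})$.

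Choose a smooth $\zeta:\mathbb R\to\mathbb R$ with $\zeta(z)=z$ for $|z|\le3H$, with $|\zeta|=O(H)$, and with first and second derivatives of size $O(1)$. Let $\lambda_i=i/(8T^2)$ for $i=1,\dots,4T^2$. Define

$$\omega(y,z)=\kappa(y)+\sum_{i,j}\Big(\frac{\lambda_i}2z_{ij}^2-\epsilon\,\xi_j(y)\,\zeta(z_{ij})\Big).$$

The quadratic part has Hessian eigenvalues between $\min\{\lambda,\lambda_1\}$ and $1/2$. The coupling terms have total gradient and Hessian of norm at most $\epsilon(TH)^{O(1)}$. So $\omega$ is convex and 1-smooth for a small enough $\epsilon=(TH)^{-O(1)}$. The coupling vanishes near the point $y=(\frac12,\frac12)$, $z=0$. This point is therefore a minimizer with value zero, and $\omega\in\mathcal F$.

The $y$-block of a $\delta_2$-run is a run on $\kappa$ with perturbation at most $\delta_2+\epsilon(TH)^{O(1)}$. Set $\delta_2=\epsilon/(8TH)$. By Lemma A.4, after decreasing $\epsilon$ polynomially, this block stays in $[-\frac14,\frac14]^2$ and its reading stays within $w$ of the exact reading.

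Consider a long step taken at time $u$ from exact reading $Q_u$. Choose $j$ with $1+jw\in[Q_u+w,Q_u+2w]$. Along the run, $\xi_j$ is then $0$ at all times up to $u$ and $1$ at all later times.

*Bounding the polynomials.* Let $\Pi=\max_{s,t,i}|\pi_{s,t}(\lambda_i)|$, attained at $(s,t,i)$. If no step in $[s,t)$ is long, then $\Pi\le2$. Otherwise let $u$ be the first long step in this range, and choose $j$ as above. The factors up to and including step $u$ have product at most $4H$ in magnitude, so

$$|\pi_{u+1,t}(\lambda_i)|\ge\Pi/(4H).$$

The coordinate $z_{ij}$ stays in the region where $\zeta$ is the identity, so it follows a linear recurrence. Solving the recurrence shows that at time $t$ it is within $T\delta_2\Pi$ of

$$\frac\epsilon{\lambda_i}\big(1-\pi_{u+1,t}(\lambda_i)\big).$$

Its magnitude is at most $2H$. Hence

$$2H\ge\epsilon\Big(\frac\Pi{4H}-1\Big)-\frac{\epsilon\Pi}{8H},$$

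which gives $\Pi\le(TH)^{O(1)}$. Every point of $[0,\frac12]$ is within $1/(8T^2)$ of some $\lambda_i$. By Markov's inequality, $|\pi_{0,n}|\le2\Pi\le e^\ell$ on this interval, with $\ell=O(\log TH)$.

*Counting.* For $x>0$, evaluate $\pi_{0,n}$ at the imaginary point $\sqrt{-1}/x$. Every factor has modulus at least $1$, and each step with $|\eta_t|\ge x$ contributes at least $\sqrt2$. The ellipse bound gives modulus at most $\exp(\ell+3n/\sqrt x)$. Therefore

$$\#\{t<n:|\eta_t|\ge x\}\le3\ell+9n/\sqrt x .$$

Integrating over $0<x\le K$ proves the lemma. ∎
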